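# Short Proofs of the Existence Theorem for All-Against-One Linear-Quadratic Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an All-Against-One (AAO) Linear Quadratic Differential (LQD) game, one player is rewarded for moving the state away from the origin and the others are penalized for it. Talebi, Simaan and Qu proved that the coupled Riccati equations of such a game have a unique solution on the whole horizon if a certain quadratic map is positive semidefinite on a cone. We give two short, independent proofs. The first evaluates the map at two kinds of test points and finds that the hypothesis forces the equations to be linear or scalar. The second uses one trace estimate and needs only a lower bound on the trace of the map along the solution. It also covers games that the cone condition excludes, including the diagonal games of those authors. A pursuit-evasion game illustrates the difference.

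## I. Introduction

A system with several controllers may contain one that works against the rest, as when an evader flees from a group of pursuers. Talebi, Simaan and Qu [1] model this situation as an All-Against-One (AAO) game. In the Linear Quadratic Differential (LQD) setting of Starr and Ho [2], $M\ge2$ players act on a state $x\in\mathbb R^n$ through

$$\dot x=Ax+\sum_{j=1}^M B_ju_j,\qquad x(t_0)=x_0, \tag{1}$$

and player $i$ minimizes

$$J_i=\tfrac12x^\top(t_f)S_{if}x(t_f)+\tfrac12\int_{t_0}^{t_f}\left[x^\top Q_ix+u_i^\top R_iu_i\right]dt. \tag{2}$$

The weights are symmetric and $R_i>0$. The game is AAO if $S_{1f},Q_1<0$, while $S_{if},Q_i\ge0$ for $i\ge2$.

The closed-loop Nash strategies come from coupled Riccati equations, whose solutions can escape in finite time. Papavassilopoulos and Cruz [3] used a scalar norm inequality to exclude escape on short horizons. For two players with positive weights, Freiling, Jank and Abou-Kandil [4], [5] placed a sign condition on the quadratic terms and compared the sum of the solutions with the solution of a linear equation.

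The main theorem of [1], Theorem 2 there, adapts the latter method to AAO games. Its proof, the only one we know of, has three stages. It differentiates a largest eigenvalue to establish definiteness, compares a signed sum of the solutions with an auxiliary matrix equation, and iterates a contraction over successive intervals.

In this paper we prove that theorem in two shorter ways. Section II-A derives it, exactly as stated, from two substitutions and a scalar integrating factor. No definiteness theorem or matrix estimate is needed. This proof also reveals that the hypothesis is very restrictive. Sections II-B and II-C therefore give a second proof under a weaker hypothesis, which includes the form in which [1] applies the theorem. That proof keeps the signed sum of [1] but needs neither the eigenvalue analysis nor the auxiliary equation. In both proofs, the textbook continuation theorem replaces the contraction argument. Section III gives an example, and Section IV concludes.

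### A. Notation

Inequalities between symmetric matrices refer to the semidefinite order, and $\|\cdot\|$ is the spectral norm. We put $\sigma_1=-1$, $\sigma_i=1$ for $i\ge2$, and $H_i=B_iR_i^{-1}B_i^\top\ge0$. The matrices $A$, $H_i$ and $Q_i$ are bounded measurable functions on $[t_0,t_f]$. Solutions are locally absolutely continuous, and differential equations hold almost everywhere.

We use Gronwall's inequality and the following standard fact [6, Ch. I]. Let $f(t,z)$ be polynomial in $z$, with bounded measurable coefficients on $[t_0,t_f]$. Then $\dot z=f(t,z)$, $z(t_f)=z_f$, has a unique maximal solution. Either this solution is defined on all of $[t_0,t_f]$, or it is defined on some $(t_*,t_f]$ and is unbounded. If $f$ is affine in $z$, the first alternative holds.

## II. Closed-Loop Nash Strategies in AAO LQD Games

The closed-loop Nash strategies of [2] are $u_i^*=-R_i^{-1}B_i^\top S_ix$, where

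$$\dot S_i+S_i\overline A+\overline A^\top S_i+Q_i+S_iH_iS_i=0,\qquad S_i(t_f)=S_{if}, \tag{3}$$

and $\overline A=A-\sum_jH_jS_j$. In (3), $\overline A^\top$ stands for $A^\top-\sum_jS_jH_j$. The transpose of a solution is then again a solution, so the $S_i$ are symmetric by uniqueness and the notation is consistent.

Throughout, $S=(S_1,\dots,S_M)$ is the maximal solution and $\mathcal I$ is its interval. Uniqueness is part of the standard fact above, so the task is to show that $\mathcal I=[t_0,t_f]$.

For a tuple $W=(W_1,\dots,W_M)$ of symmetric matrices, put

$$T=\sum_i\sigma_iW_i,\qquad G=\sum_jH_jW_j .$$

For a bounded symmetric matrix $Q=Q(t)$, the map of [1, Eq. (11)] is

$$\mathcal R_Q(W)=Q+TG+G^\top T-\sum_i\sigma_iW_iH_iW_i. \tag{4}$$

Thus $\mathcal R_Q=Q+\mathcal R_0$, where $\mathcal R_0$ is homogeneous of degree two. The hypothesis of [1], which we call the *cone condition*, is that for some such $Q$ and all $t$,

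$$\mathcal R_Q(W)\ge0\quad\text{whenever } W_1\le0 \text{ and } W_2,\dots,W_M\ge0. \tag{C}$$

### A. Existence Under the Cone Condition

We first determine what (C) says about the coefficients.

**Lemma 1.** *If (C) holds, then $H_1=0$. If in addition $n\ge2$, then $H_j=0$ for every $j$.*

*Proof.* Fix $t$. Replacing $W$ by $sW$ in (C), dividing by $s^2$ and letting $s\to\infty$ shows that $\mathcal R_0\ge0$ on the cone. Since

$$\mathcal R_0(-I_n,0,\dots,0)=-H_1$$

and $H_1\ge0$, we get $H_1=0$.

Now let $n\ge2$ and $j\ge2$, and take linearly independent $v,w\in\mathbb R^n$. Put $W_1=-ww^\top$ and $W_j=vv^\top$, and let the other $W_i$ be zero. Then

$$\mathcal R_0(W)=a\,vv^\top+b\,(wv^\top+vw^\top),\qquad a=v^\top H_jv,\quad b=w^\top H_jv.$$

For each real $s$ there is a vector $z$ with $v^\top z=1$ and $w^\top z=s$. Hence $a+2bs=z^\top\mathcal R_0(W)z\ge0$ for all real $s$, which forces $w^\top H_jv=b=0$. Independent pairs are dense in $\mathbb R^n\times\mathbb R^n$, so $H_j=0$. ∎

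**Theorem 1** ([1, Theorem 2]). *For an AAO game satisfying (C), equations (3) have a unique solution on $[t_0,t_f]$.*

*Proof.* If $n\ge2$, then (3) is linear by Lemma 1, and we are done.

If $n=1$, then (3) reads $-\dot S_i=c_iS_i+Q_i$, where

$$c_i=2A-H_iS_i-2\sum_{j\ne i}H_jS_j.$$

Therefore, on $\mathcal I$,

$$S_i(t)=e^{\int_t^{t_f}c_i}\,S_{if}+\int_t^{t_f}e^{\int_t^\tau c_i}\,Q_i(\tau)\,d\tau. \tag{5}$$

This shows that $S_j\ge0$ for $j\ge2$. As $H_1=0$, it follows that $c_i\le2A$ for every $i$. The exponentials in (5) are thus uniformly bounded. So $S$ is bounded and $\mathcal I=[t_0,t_f]$. ∎

**Remark 1.** Lemma 1 shows that (C) fails whenever the opposing player can influence the state. In particular, the claim in [1, Corollary 2.1] that certain diagonal games satisfy (C) is incorrect when $H_1\ne0$. The appendix of [1] in fact verifies $\mathcal R_Q(S(t))\ge0$ *along the solution*, and the existence conclusion drawn there is correct. We next give a short proof that covers this reading of the theorem as well.

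### B. Definiteness of AAO Solutions

The signs of all the $S_i$, including $S_1$, follow at once if the term $S_iH_iS_i$ is absorbed into the drift.

**Lemma 2.** *In every AAO game, $\sigma_iS_i\ge0$ on $\mathcal I$ for all $i$.*

*Proof.* Suppose that a symmetric $Z$ solves $\dot Z+ZF+F^\top Z+N=0$ on $[t,t_f]$, with $F$ and $N$ bounded and measurable. Let $\dot y=Fy$ with $y(t)=v$. The derivative of $y^\top Zy$ is $-y^\top Ny$, which gives the classical Lyapunov identity

$$v^\top Z(t)v=y(t_f)^\top Z(t_f)\,y(t_f)+\int_t^{t_f}y^\top Ny\,d\tau. \tag{6}$$

By (3), this applies for each $t\in\mathcal I$ with

$$Z=\sigma_iS_i,\qquad F=\overline A+\tfrac12H_iS_i,\qquad N=\sigma_iQ_i.$$

Both terms on the right of (6) are then nonnegative. ∎

### C. Existence Under a Trace Condition

By Lemma 2, the single number $\operatorname{tr}\sum_i\sigma_iS_i$ bounds all the $S_i$. It is therefore enough to estimate that number.

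**Theorem 2.** *For an AAO game, suppose that there is a constant $c\ge0$ with*

$$\operatorname{tr}\mathcal R_0(S(t))\ge-c\qquad\text{for almost all } t\in\mathcal I. \tag{7}$$

*Then (3) has a unique solution on $[t_0,t_f]$.*

*Proof.* Let $T=\sum_i\sigma_iS_i$ and $\varphi=\operatorname{tr}T$. Lemma 2 gives $T\ge0$ and $\|S_i\|\le\varphi$. Multiplying (3) by $\sigma_i$ and summing over $i$ gives

$$-\dot T=TA+A^\top T+\sum_i\sigma_iQ_i-\mathcal R_0(S). \tag{8}$$

Computing in an orthonormal eigenbasis of $T$ shows that $\operatorname{tr}(TA)\le\|A\|\varphi$. The trace of (8) therefore yields

$$-\dot\varphi\le\alpha\varphi+\beta,\qquad \alpha=2\sup_t\|A\|,\quad \beta=c+\sup_t\sum_i\sigma_i\operatorname{tr}Q_i.$$

By Gronwall's inequality,

$$\varphi(t)\le\big(\varphi(t_f)+\beta(t_f-t_0)\big)e^{\alpha(t_f-t_0)}\qquad(t\in\mathcal I).$$

So $S$ is bounded and $\mathcal I=[t_0,t_f]$. ∎

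**Remark 2.** The relation to [1] is as follows.

1. If $\mathcal R_Q(S(t))\ge0$ on $\mathcal I$, then (7) holds with $c=\sup_t|\operatorname{tr}Q|$. By Lemma 2, this is the case under (C). We thus have a second proof of Theorem 1, independent of Lemma 1.

2. The intermediate conclusions of [1] are not needed, but (6) recovers them. It gives $S_1<0$, because $S_{1f}<0$ and $y(t_f)\ne0$ for $v\ne0$. Also, let $L_Q$ solve
$$-\dot L_Q=L_QA+A^\top L_Q+Q+\sum_i\sigma_iQ_i,\qquad L_Q(t_f)=T(t_f).$$
If $\mathcal R_Q(S)\ge0$ on $\mathcal I$, then (6) with $Z=L_Q-T$, $F=A$ and $N=\mathcal R_Q(S)$ gives $T\le L_Q$.

Condition (7) refers to the solution. The following corollary verifies it from the data alone.

**Corollary 2.1.** *Consider an AAO game in which $H_i(t)$ commutes with $A(\tau)$, $H_j(\tau)$, $Q_j(\tau)$ and $S_{jf}$ for all $i,j,t,\tau$. If*

$$\sum_iQ_i\ge0,\qquad \sum_iS_{if}\ge0,\qquad H_1\le H_j\quad(j\ge2),$$

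*then (3) has a unique solution on $[t_0,t_f]$.*

*Proof.* See the Appendix. ∎

The commutation hypothesis holds for diagonal data, so the corollary contains the existence statement of [1, Corollary 2.1]. It also holds whenever each $H_i$ is a multiple of $I_n$, even if the other matrices do not commute with one another.

## III. Illustrative Example

Consider an evader (player 1) and a pursuer (player 2) in the plane, and let $x$ be their relative position. Take any bounded measurable $A$, and let $B_1=I_2$, $B_2=-I_2$, $R_1=R_2=I_2$, and

$$Q_1=S_{1f}=-\begin{bmatrix}2&1\\1&1\end{bmatrix},\qquad Q_2=S_{2f}=\begin{bmatrix}3&1\\1&1\end{bmatrix}.$$

Here $H_1=H_2=I_2$, so (C) fails by Lemma 1. The weights are not diagonal, so the corollary of [1] does not apply either. However, $Q_1+Q_2=S_{1f}+S_{2f}=\operatorname{diag}(1,0)\ge0$, and Corollary 2.1 above gives a solution on every finite horizon.

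In this game $\mathcal R_0(S)=S_2^2-S_1^2$, and

$$\mathcal R_0(S(t_f))=\begin{bmatrix}5&1\\1&0\end{bmatrix}.$$

This matrix is indefinite, an instance of the familiar fact that squaring does not preserve the semidefinite order. Its trace is nonnegative, and Theorem 2 uses only the trace.

## IV. Conclusion

Under the cone condition of [1], the AAO Riccati equations are linear when $n\ge2$ and are bounded by an integrating factor when $n=1$. This proves the existence theorem as stated. If the condition is imposed only along the solution, or is weakened to a lower bound on the trace there, one Lyapunov identity and Gronwall's inequality still give existence and uniqueness. We verified this weaker hypothesis for the games of Corollary 2.1. For other games, including the three-pursuer example of [1], it requires a separate check.

## Appendix: Proof of Corollary 2.1

The argument is a trace version of the diagonal computation in the appendix of [1].

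The matrices that commute with every $H_i(t)$ form an algebra. It is closed under transposition and contains all the data of (3). We can therefore solve (3) within this algebra, and by uniqueness every $S_j$ commutes with every $H_i$ on $\mathcal I$.

Put $X=-S_1$ and $Y=\sum_{j\ge2}S_j$. By Lemma 2, $X$, $Y$ and $T=X+Y$ are positive semidefinite. Summing (3) shows that $P=Y-X$ satisfies

$$\dot P+P\overline A+\overline A^\top P+\sum_i(Q_i+S_iH_iS_i)=0,\qquad P(t_f)=\sum_iS_{if}.$$

Hence $P\ge0$ by (6).

For symmetric $H,U,V$ we have $\operatorname{tr}(HUV)=\operatorname{tr}(HVU)$. If moreover $H,U,V\ge0$ and $HU=UH$, then $HU\ge0$, and so $\operatorname{tr}(HUV)\ge0$. For $j\ge2$ we have $H_j\ge H_1\ge0$ and $2T-S_j\ge2X+Y\ge0$. Applying these facts to (4) gives

$$
\begin{aligned}
\operatorname{tr}\mathcal R_0(S)
&=\sum_{j\ge2}\operatorname{tr}\big(H_jS_j(2T-S_j)\big)-\operatorname{tr}\big(H_1X(X+2Y)\big)\\
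&\ge\operatorname{tr}\big(H_1Y(2X+Y)\big)-\operatorname{tr}\big(H_1X(X+2Y)\big)\\
&=\operatorname{tr}\big(H_1(Y^2-X^2)\big)\\
&=\operatorname{tr}(H_1PT)\ge0.
\end{aligned}
$$

Thus (7) holds with $c=0$, and Theorem 2 applies. ∎
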